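\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsfonts,amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CV}{\mathrm{CVaR}_{\varepsilon}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{\LARGE \bf Exact Risk-Aware Ultimate Bounds for Linear Systems with Causal Bounded Inputs, and Sharp i.i.d.\ Asymptotics in the Nonsingular Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case Conditional Value-at-Risk (CVaR) ultimate bounds of a Schur stable linear system driven by a zero-mean disturbance of known covariance and a causal input of norm at most $d$. For uncorrelated disturbances, the infimal radius is given by an exact formula and the positively invariant balls are characterized, which sharpens the sufficient conditions of Kishida. For independent and identically distributed (i.i.d.) disturbances, a different law holds. If the state matrix is nonsingular and the disturbance matrix has full column rank, the input adds only $O(d/\sqrt{\log(1/(d\sqrt{\varepsilon}))})$ to the radius as $d\sqrt{\varepsilon}\to0$, where $\varepsilon$ is the risk level and is bounded away from one. The leading constants are found both for $d\to0$ and for $\varepsilon\to0$. If the system is also reachable from the disturbance and the input matrix is nonzero, this order is exact, whereas the cost under uncorrelated disturbances is of order $d$. The results give larger thresholds for event-triggered control.
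\end{abstract}

\section{Introduction}
A controller that performs well on average may be unacceptable if its rare failures are severe. CVaR addresses this by averaging a loss over the worst fraction $\varepsilon$ of outcomes \cite{RocU00}, and the worst-case CVaR does so when the distribution is only partly known \cite{ZhuF09}. Any slack in a bound on this risk is paid for in the design, by wider safety margins or more frequent communication.

Ultimate bounds and invariant sets are standard ways to state such guarantees \cite{Bla99}, and they have chance-constrained versions \cite{KofDS12}. Worst-case CVaR constraints under moment information were studied in \cite{ZymKR13} and, for control systems, in \cite{VanKGM16}. Kishida \cite{Kis24} defined ultimate boundedness and positive invariance through the worst-case CVaR for
\begin{align}
x_{t+1}=Ax_t+Dv_t+Ew_t,\quad \|v_t\|\le d. \label{eq:sys}
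\end{align}
For $\|A\|<1$ and $(A,E)$ reachable, \cite[Thm.~IV.4]{Kis24} shows that the ball of radius $r$ is an ultimate bound if
\begin{align}
r>r_0+\frac{\|D\|d}{1-\|A\|},\quad r_0=\sqrt{\Tr(P)/\varepsilon}, \label{eq:old}
\end{align}
where $P$ is the stationary state covariance without input. Chapman and Kalogerias \cite{ChaK22} later treated general coherent risk measures and required only that $A$ be Schur. Both works give sufficient conditions. In addition, the disturbances in \cite{Kis24} are i.i.d., but the worst case is taken over all uncorrelated sequences. Keeping the i.i.d.\ assumption leads to a nonconvex moment problem of the kind studied in \cite{HoeS55}.

This paper improves \eqref{eq:old} in two steps. First, for uncorrelated disturbances, causal inputs and any Schur matrix $A$, we find the infimal radius $r_*$ and a necessary and sufficient condition for a ball to be invariant. If $(A,E)$ is reachable and $D\neq0$, then $r_*-r_0$ is of order $d$, so no analysis over uncorrelated disturbances can improve on linear growth.

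Second, we pass this limit by using the i.i.d.\ assumption. If, in addition, $A$ is nonsingular and $E$ has full column rank, the infimal radius exceeds $r_0$ by a quantity of exact order
\begin{align*}
d\Big/\sqrt{\log\big(1/(d\sqrt\varepsilon)\big)}
\end{align*}
as $d\sqrt\varepsilon\to0$ with $\varepsilon$ bounded away from one. In particular, the contribution of a fixed input bound to the radius vanishes as $\varepsilon\to0$. This is the main result (Theorem~\ref{thm:iid}), and it includes the sharp constants for $d\to0$ and for $\varepsilon\to0$.

Section~\ref{sec:pre} collects preliminaries. Sections~\ref{sec:unc} and \ref{sec:iid} treat uncorrelated and i.i.d.\ disturbances, respectively. Section~\ref{sec:event} applies the results to event-triggered control, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, and $\mathcal D_r=\{x:\|x\|\le r\}$. Sums of sets are Minkowski sums. We put $\sgn(x)=x/\|x\|$ and $\sgn(0)=0$. For an event $\mathcal S$, $\Ex[L;\mathcal S]$ means $\Ex[L\mathbf 1_{\mathcal S}]$. Logarithms are natural.

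\subsection{Conditional Value-at-Risk}
For $\varepsilon\in(0,1)$ and an integrable loss $L$, we use the dual form of CVaR \cite[Ch.~6]{ShaDR09}:
\begin{align}
\varepsilon\,\CV[L]=\max\{\Ex[qL]:0\le q\le1,\ \Ex q=\varepsilon\}. \label{eq:dual}
\end{align}
It implies that $\xi\mapsto\CV[\|\xi\|^2]^{1/2}$ satisfies the triangle inequality. It also implies, for $L\ge0$ and $\Pb(\mathcal S)\le\varepsilon$, that
\begin{align}
\Ex[L;\mathcal S]\le\varepsilon\,\CV[L]\le\Ex L. \label{eq:sand}
\end{align}

\subsection{Useful Results}
Completing the square shows that, for $M\succ0$,
\begin{align}
\max_x\{\|x+y\|^2-x^\top(I+M)x\}=y^\top(I+M^{-1})y. \label{eq:young}
\end{align}
For $S\succeq0$ and a nonempty compact set $\mathcal Y\subset\mathbb R^n$, define
\begin{multline}
\Gamma(S,\mathcal Y)=\inf_{M\succ0,\ c\in\mathbb R^n}\Big\{\frac1\varepsilon\Tr\big((I+M)(S+cc^\top)\big)\\
+\max_{y\in\mathcal Y}\,(y+c)^\top(I+M^{-1})(y+c)\Big\}. \label{eq:Gamma}
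\end{multline}
The next lemma is a form of the known moment duality for piecewise quadratic losses \cite{ZymKR13}. We prove the version needed here.

\begin{lem}[Static worst case]\label{lem:static}
Let $\Sigma\succ0$, $S=H\Sigma H^\top$ and $f(\xi)=\max_{y\in\mathcal Y}\|\xi+y\|^2$. The supremum of $\CV[f(H\omega)]$ over zero-mean $\omega$ with covariance at most $\Sigma$ is $\Gamma(S,\mathcal Y)$. It is unchanged if $\omega$ must be finitely supported.
\end{lem}
\begin{proof}
For the upper bound, apply \eqref{eq:young} to $(H\omega-c)+(y+c)$ and use \eqref{eq:sand} on the random term.

For the lower bound, first let $S\succ0$. Put $\tilde\xi=[\xi^\top,1]^\top$ and $\Omega=\mathrm{diag}(S,1)$. Let $V$ be the supremum of $\int f\,d\nu$ over finitely supported probability measures with $\varepsilon\int\tilde\xi\tilde\xi^\top d\nu\preceq\Omega$. It is finite, and the point mass at $0$ is strictly feasible. Lagrange duality \cite[Sec.~8.6]{Lue69} gives $W\succeq0$ with
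\begin{align*}
V=\Tr(W\Omega)/\varepsilon+\sup_\xi\{f(\xi)-\tilde\xi^\top W\tilde\xi\}.
\end{align*}
Finiteness forces the leading $n\times n$ block $Z$ of $W$ to satisfy $Z\succeq I$. Hence $\tilde\xi^\top W\tilde\xi=(\xi-c)^\top Z(\xi-c)+e$ for some $c$ and $e\ge0$. The constant $e$ contributes $e(1/\varepsilon-1)\ge0$ to $V$. Using \eqref{eq:young} with $M=Z-I+\eta I$ and letting $\eta\downarrow0$ gives $V\ge\Gamma(S,\mathcal Y)$.

Given a feasible $\nu$ with mean $\bar\xi$, add to $\varepsilon\nu$ an atom of mass $1-\varepsilon$ at $-\varepsilon\bar\xi/(1-\varepsilon)$. A vector $\xi$ with this law has mean zero and, by a Schur complement, covariance at most $S$. By \eqref{eq:dual}, $\CV[f(\xi)]\ge\int f\,d\nu$. The vector $\omega=\Sigma H^\top S^{-1}\xi$ has covariance at most $\Sigma$ and satisfies $H\omega=\xi$.

If $S$ is singular, apply this to $[H,\ \eta I]$ and $\mathrm{diag}(\Sigma,I)$. Deleting the added block of $\omega$ changes $\CV[f]^{1/2}$ by at most $\eta\sqrt{n/\varepsilon}$, and $\Gamma(S+\eta^2I,\mathcal Y)\ge\Gamma(S,\mathcal Y)$. Let $\eta\downarrow0$.
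\end{proof}

The function $\Gamma$ is nondecreasing in both arguments. By the lemma and the triangle inequality, $\sqrt\Gamma$ is $1$-Lipschitz in $\mathcal Y$ for the Hausdorff distance, and for $S'\succeq0$,
\begin{align}
\sqrt{\Gamma(S+S',\mathcal Y)}\le\sqrt{\Gamma(S,\mathcal Y)}+\sqrt{\Tr(S')/\varepsilon}. \label{eq:cont}
\end{align}

\section{Linear System with Uncorrelated Disturbances}\label{sec:unc}
\subsection{System Model}
Consider \eqref{eq:sys} with $A$ Schur and $x_0$ given. An input is \emph{admissible} if it takes values in $\mathcal V=\{v:\|v\|\le d\}$, $v_0$ is deterministic, and $v_t$ is a Borel function of $w_0,\dots,w_{t-1}$. Dependence on the past is needed in event-triggered control, where $v_t$ is a sampling error.

Fix $\Sigma_w\succ0$. As in \cite{Kis24}, let $\mathcal P_t$ be the set of laws of $\bar w_t=(w_0,\dots,w_{t-1})$ with mean zero and covariance $I_t\otimes\Sigma_w$. Define
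\begin{align*}
J_t(x_0)=\sup_{v\text{ admissible}}\ \sup_{\Pb\in\mathcal P_t}\Pb\text{-}\CV[\|x_t\|^2].
\end{align*}
Let $J^{\iid}_t(x_0)$ be the same supremum restricted to i.i.d.\ laws.

Write $h_k=A^kE$ and $g_k=A^kD$, and index by lag: $w_{(k)}=w_{t-1-k}$ and $v_{(k)}=v_{t-1-k}$. Then $x_t=A^tx_0+\xi+y$, where
\begin{align}
\xi=\sum_{k<t}h_kw_{(k)},\qquad y=\sum_{j<t}g_jv_{(j)}. \label{eq:split}
\end{align}
Let $P_t=\sum_{k<t}h_k\Sigma_wh_k^\top$ and $P=\lim_tP_t$. Let $\mathcal R_t=\sum_{j<t}g_j\mathcal V$, with $\mathcal R_0=\{0\}$. Let $\mathcal R$ be the closure of $\bigcup_t\mathcal R_t$, and put $R=\max_{y\in\mathcal R}\|y\|$.

\begin{defi}[Ultimate bound and invariance \cite{Kis24}]
The ball $\mathcal D_r$ is a worst-case CVaR ultimate bound if, for each $x_0$, $J_t(x_0)\le r^2$ for all large $t$. It is robust positively invariant if $J_t(x_0)\le r^2$ for all $x_0\in\mathcal D_r$ and $t\ge1$.
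\end{defi}

Since $\|A\|<1$ is not assumed, centered ellipsoids are covered by a change of coordinates.

\begin{lem}[Smaller covariances]\label{lem:top}
Neither $J_t$ nor $J_t^{\iid}$ changes if the covariance of $\bar w_t$ is only required to be at most $I_t\otimes\Sigma_w$.
\end{lem}
\begin{proof}
Add to $\bar w_t$ an independent zero-mean vector that has the missing covariance and vanishes with probability at least $1-\eta$. In the i.i.d.\ case, give it i.i.d.\ blocks. Keep the same input policy. The trajectory is unchanged when the added vector vanishes, so by \eqref{eq:dual} the new risk is at least $1-\eta$ times the old one.
\end{proof}

\begin{prop}[Exact risk at every time]\label{prop:finite}
For $t\ge1$,
\begin{align*}
J_t(x_0)=\max_{v_0\in\mathcal V}\Gamma\big(P_t,\ A^{t-1}(Ax_0+Dv_0)+\mathcal R_{t-1}\big).
\end{align*}
\end{prop}
\begin{proof}
Fix $v_0$, and define $f$ as in Lemma~\ref{lem:static} from the displayed set. Then $\|x_t\|^2\le f(\xi)$, which gives the upper bound.

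Conversely, take a finitely supported $\bar w_t$ that is nearly optimal in Lemma~\ref{lem:static}. Multiply it by $1-\eta$ to make the covariance inequality strict. Move its atoms slightly so that their first blocks $w_0$ are distinct, and subtract the mean. The covariance inequality persists, and $\CV[f(\xi)]$ changes arbitrarily little. Now $w_0$ determines all of $\bar w_t$. Hence admissible inputs $v_1,\dots,v_{t-1}$ can select the maximizer in $f$, so that $\|x_t\|^2=f(\xi)$. Lemma~\ref{lem:top} finishes the argument.
\end{proof}

\subsection{Ultimate Boundedness}
\begin{thm}[The infimal ultimate bound]\label{thm:uub}
Let $A$ be Schur, and define $r_*=r_*(d)\ge0$ by
\begin{align*}
r_*^2=\inf_{M\succ0}\Big\{\frac{\Tr((I+M)P)}\varepsilon+\max_{y\in\mathcal R}y^\top(I+M^{-1})y\Big\}.
\end{align*}
Then $J_t(x_0)\to r_*^2$ for every $x_0$. Thus $\mathcal D_r$ is a worst-case CVaR ultimate bound if $r>r_*$, and is not one if $r<r_*$. For every $y\in\mathcal R$,
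\begin{align}
r_0^2+\|y\|^2+\frac{2\|P^{1/2}y\|}{\sqrt\varepsilon}\le r_*^2\le(r_0+R)^2. \label{eq:two}
\end{align}
\end{thm}
\begin{proof}
The sets in Proposition~\ref{prop:finite} converge to $\mathcal R$ uniformly in $v_0$, and $P_t$ increases to $P$. By \eqref{eq:cont} and the Lipschitz property, $J_t(x_0)\to\Gamma(P,\mathcal R)$. Since $\mathcal R=-\mathcal R$, the objective in \eqref{eq:Gamma} is even and convex in $c$. Thus $c=0$ is optimal and $\Gamma(P,\mathcal R)=r_*^2$.

Optimizing over $M=\alpha I$ gives the upper bound in \eqref{eq:two}. The lower bound follows from $\|P^{1/2}y\|^2\le\Tr(MP)\,y^\top M^{-1}y$ and the arithmetic--geometric mean inequality.
\end{proof}

If $\|A\|<1$, then $R\le\|D\|d/(1-\|A\|)$, so the theorem contains \eqref{eq:old}. For $P\ne0$, \eqref{eq:two} also gives
\begin{align}
r_*-r_0\ge\max_{y\in\mathcal R}\|P^{1/2}y\|\big/\sqrt{\Tr(P)}. \label{eq:linear}
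\end{align}
When $(A,E)$ is reachable and $D\ne0$, the right side is a positive multiple of $d$ that does not depend on $\varepsilon$.

The maximization over $\mathcal R$ can be avoided at a bounded loss, using Nesterov's rounding argument \cite{Nes98}.

\begin{prop}[Semidefinite approximation]\label{prop:sdp}
Let $\hat r_T^2$ be the infimum of $\Tr(ZP)/\varepsilon+d^2\sum_{j<T}\mu_j$ subject to
\begin{align*}
[I,\ G]^\top[I,\ G]\preceq\mathrm{diag}(Z,\mu_0I,\dots,\mu_{T-1}I),
\end{align*}
where $G=[g_0,\dots,g_{T-1}]$. Then
\begin{align*}
r_*(d)-d\sum_{j\ge T}\|g_j\|\le\hat r_T\le r_*\big(\sqrt{\pi/2}\,d\big).
\end{align*}
\end{prop}
\begin{proof}
The constraint gives $\|\xi+y\|^2\le\xi^\top Z\xi+d^2\sum_j\mu_j$ for $y\in\mathcal R_T$. Thus $\Gamma(P,\mathcal R_T)\le\hat r_T^2$, and the Lipschitz property gives the first inequality.

Fix $M\succ0$ and put $Q=G^\top(I+M^{-1})G$. By \eqref{eq:young}, the constraint holds if $Z=I+M$ and $Q\preceq\mathrm{diag}(\mu_jI)$. By semidefinite duality, the least such $\sum_j\mu_j$ equals $\Tr(QX)$ for some $X\succeq0$ whose diagonal blocks have trace one. Let $\zeta\sim N(0,X)$ and $v_i=\sqrt{X_{ii}}\,\sgn(\zeta_i)$. Every block of $v$ has norm one. The Gaussian arcsine identity and the Schur product theorem give $\Ex[vv^\top]\succeq\frac2\pi X$ \cite{Nes98}. Hence
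\begin{align*}
d^2\,\Tr(QX)\le\frac\pi2\max_{y\in\mathcal R}y^\top(I+M^{-1})y.
\end{align*}
Taking the infimum over $M$ gives the second inequality.
\end{proof}

\subsection{Positive Invariance}
\begin{thm}[All invariant balls]\label{thm:inv}
Let $A$ be Schur. The ball $\mathcal D_r$ is robust positively invariant if and only if
\begin{align}
\Gamma(P_t,\ A^{t-1}m+\mathcal R_{t-1})\le r^2 \label{eq:inv}
\end{align}
for all $m\in A\mathcal D_r+D\mathcal V$ and $t\ge1$. This requires $r\ge r_*$. If $r>r_*$, only the finitely many $t$ with $\|A^t\|r>r-r_*$ need to be checked.
\end{thm}
\begin{proof}
The equivalence is Proposition~\ref{prop:finite}, and $r\ge r_*$ follows from Theorem~\ref{thm:uub}. Monotonicity and the Lipschitz property give $\sqrt{J_t(x_0)}\le\|A^tx_0\|+r_*$, which proves the last claim.
\end{proof}

\begin{rem}
Put $s=\|D\|d+\sqrt{\Tr(P_1)/\varepsilon}$. By the triangle inequality, the square root of the left side of \eqref{eq:inv} is at most $\|A\|^tr+s\sum_{k<t}\|A\|^k$. This recovers the sufficient condition $r\ge s/(1-\|A\|)$ of \cite[Thm.~IV.6]{Kis24} for $\|A\|<1$.
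\end{rem}

\section{Linear System with i.i.d.\ Disturbances}\label{sec:iid}
\subsection{System Model}
Define $r_{\iid}^2=\limsup_tJ_t^{\iid}(x_0)$. By the triangle inequality, this value does not depend on $x_0$, so we take $x_0=0$. Under i.i.d.\ disturbances, $\mathcal D_r$ is an ultimate bound if $r>r_{\iid}$ and is not one if $r<r_{\iid}$.

In this section, $A$ is Schur and nonsingular, $E$ has full column rank, and $d>0$. The \emph{time constant} $\kappa(z)$ of a disturbance direction $z\ne0$ is defined by
\begin{align*}
\lim_{k\to\infty}\|h_kz\|^{1/k}=e^{-1/\kappa(z)},
\end{align*}
and $\kappa(0)=0$. The limit is the largest modulus of an eigenvalue of $A$ excited by $Ez$. Thus $\kappa$ takes finitely many values $0=\kappa_0<\kappa_1<\cdots$, and each $V_i=\{z:\kappa(z)\le\kappa_i\}$ is a subspace. Put
\begin{align*}
\kappa^\tau(z)=\min\{\kappa(z'):\|z'-z\|\le\tau\}.
\end{align*}
This is zero if $\|z\|\le\tau$ and at least $\kappa_1$ otherwise.

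For every $\theta>1$ there is $c_\theta>0$ such that
\begin{align}
\|h_kz\|\ge c_\theta\,\tau\,e^{-\theta k/\kappa^\tau(z)}\quad\text{if }\|z\|>\tau. \label{eq:decay}
\end{align}
Indeed, let $\kappa^\tau(z)=\kappa_i$, so that $\mathrm{dist}(z,V_{i-1})>\tau$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus at least $e^{-1/\kappa_i}$. The kernel of $\Pi E$ is $V_{i-1}$, so $\|\Pi Ez\|$ is at least a constant times $\tau$. The spectral radius formula for $A^{-1}$ on the range of $\Pi$ now gives \eqref{eq:decay}.

We use the parameters
\begin{align*}
\delta=d\sqrt\varepsilon,\quad\ell=\log\frac1\delta,\quad\lambda=\log\frac1{1-\varepsilon},\quad p=\frac{2\lambda}\ell.
\end{align*}
The matrices and a number $\bar\varepsilon<1$ are fixed. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in $\varepsilon\le\bar\varepsilon$, in $t\ge\ell^2$, in the disturbance law and in the input. Note that $p$ is of order $\varepsilon/\ell$, and $d\sqrt p$ is of order $\delta/\sqrt\ell$. We write $w,w'$ for independent copies of $w_0$, and $\tilde w=w-w'$.

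\subsection{Sparsity of Nearly Worst Disturbances}
The risk can be near $r_0^2$ only if $\xi$ in \eqref{eq:split} is almost zero with probability about $1-\varepsilon$. A large disturbance remains visible for a number of steps of order $\ell$, so large disturbances must be rare. The next two lemmas make this precise. The first uses the characteristic function method for concentration functions \cite{Ess68}, with a second-moment estimate that preserves the leading constant.

Let $c_A$ be the infimum of the least singular values of $I\pm A^j$, $j\ge1$. It is positive because these matrices are invertible and tend to $I$.

\begin{lem}[Anti-concentration]\label{lem:anti}
Let $b,\beta>0$ and $N_0\ge1$. Let $N$ be a Borel function with values in $\{0\}\cup\{N_0,\dots,t\}$ such that $\|h_kz\|\ge\beta b$ whenever $k<N(z)$. Then
\begin{align}
\Ex\big[1-e^{-\|\xi\|^2/(2b^2)}\big]\ge(1-\eta)\big(1-e^{-\Ex N(\tilde w)/2}\big), \label{eq:anti}
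\end{align}
where $\eta=(1/N_0+e^{-c_A^2\beta^2/2})^{1/2}$.
\end{lem}
\begin{proof}
We may assume $\mu=\Ex N(\tilde w)/2>0$. Let $\phi$ be the characteristic function of $w$, and let $\zeta$ be an independent centered Gaussian vector with covariance $b^{-2}I$. Put
\begin{align*}
Y(\zeta)=\frac1{2\mu}\,\Ex_{\tilde w}\sum_{k<N(\tilde w)}\cos(\zeta^\top h_k\tilde w)\in[-1,1].
\end{align*}
Since $|\phi|\le e^{-(1-|\phi|^2)/2}$ and $|\phi(u)|^2=\Ex\cos(u^\top\tilde w)$,
\begin{align*}
\Ex e^{-\|\xi\|^2/(2b^2)}=\Ex\prod_{k<t}\phi(h_k^\top\zeta)\le\Ex e^{-\mu(1-Y)}.
\end{align*}
For $k<l<N(z)$,
\begin{multline*}
\Ex[\cos(\zeta^\top h_kz)\cos(\zeta^\top h_lz)]\\
=\tfrac12\sum_\pm e^{-\|(I\pm A^{l-k})h_kz\|^2/(2b^2)}\le e^{-c_A^2\beta^2/2}.
\end{multline*}
So the $L^2$ norm of $\sum_{k<N(z)}\cos(\zeta^\top h_kz)$ is at most $\eta N(z)$, and therefore $\Ex|Y|\le\eta$. By monotonicity and concavity,
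$1-e^{-\mu(1-Y)}\ge(1-|Y|)(1-e^{-\mu})$. Taking expectations proves \eqref{eq:anti}.
\end{proof}

\begin{lem}[Sparsity]\label{lem:sparse}
Suppose $0\le q\le1$, $\Ex q=\varepsilon$ and
\begin{align}
\Delta:=\Ex[(1-q)\|\xi\|^2]=O(\delta). \label{eq:Delta}
\end{align}
Put $\tau'=\ell^{-3/4}\varepsilon^{-1/2}$. Then
\begin{align}
\Ex\kappa^{\tau'}(w)\le(1+o(1))p, \label{eq:sp1}
\end{align}
and for each fixed $k$,
\begin{align}
\Ex[1-q;\ \|w_{(k)}\|>\tau']=o(p). \label{eq:sp2}
\end{align}
\end{lem}
\begin{proof}
First, we bound the symmetrized disturbance. Put $\tau=\ell^{-1}\varepsilon^{-1/2}$, fix $\theta>1$, and choose
\begin{align*}
b^2=\ell\delta/\varepsilon,\quad\beta=\ell,\quad N(z)=\lfloor\kappa^\tau(z)\ell/(2\theta^2)\rfloor.
\end{align*}
For small $\delta$ and $k<N(z)$, \eqref{eq:decay} gives
\begin{align*}
\|h_kz\|\ge c_\theta\tau\delta^{1/(2\theta)}\ge\tau\ell^{5/2}\delta^{1/2}=\beta b.
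\end{align*}
The nonzero values of $N$ are of order $\ell$, so Lemma~\ref{lem:anti} applies with $\eta=o(1)$. The left side of \eqref{eq:anti} is at most $\Ex q+\Delta/(2b^2)=\varepsilon(1+o(1))$. As $\varepsilon\le\bar\varepsilon$, it follows that $\Ex N(\tilde w)\le(2+o(1))\lambda$. Since $\theta>1$ is arbitrary,
\begin{align}
\Ex\kappa^\tau(\tilde w)\le(2+o(1))p. \label{eq:sym}
\end{align}

Next, we show that $w$ concentrates near the origin. By \eqref{eq:sym} and Fubini's theorem, some vector $m$ satisfies $\Pb(\|w-m\|>\tau)=O(p)=O(1/\ell)$. Let $n_0=\lceil\sqrt\ell\rceil$, and let $\mathcal G$ be the event that
\begin{align*}
\max_{k<n_0}\|w_{(k)}-m\|\le\tau,\qquad\sum_{n_0\le k<t}\|h_kw_{(k)}\|\le\tau.
\end{align*}
The norms $\|h_k\|$ decay geometrically and $\tau\ge1/\ell$. The union bound and Markov's inequality therefore give $\Pb(\mathcal G)=1-o(1)$. Also,
\begin{align*}
\Pb(\|\xi\|>\tau)\le\varepsilon+\Delta/\tau^2\le\bar\varepsilon+o(1).
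\end{align*}
Hence $\mathcal G$ meets $\{\|\xi\|\le\tau\}$, which forces $\|\sum_{k<n_0}h_km\|=O(\tau)$. The matrix $\sum_{k<n_0}h_k$ tends to the injective matrix $(I-A)^{-1}E$, so $\|m\|=O(\tau)$.

Put $s=\tau'-\tau$. Since $\tau'/\tau\to\infty$, we have $\Pb(\|w\|\le s)=1-o(1)$. Moreover,
\begin{align*}
\kappa^\tau(\tilde w)\ge\kappa^{\tau'}(w)\mathbf 1_{\|w'\|\le s}+\kappa^{\tau'}(w')\mathbf 1_{\|w\|\le s},
\end{align*}
because each term on the right is at most the left side and at most one is nonzero. Taking expectations and using \eqref{eq:sym} gives \eqref{eq:sp1}.

Finally, fix $k$. On $\mathcal G$ we have $\|\xi-h_kw_{(k)}\|\le C\tau$ for a constant $C$. The event that this inequality fails thus has probability $o(1)$, and it is independent of $w_{(k)}$. Outside that event, $\|w_{(k)}\|>\tau'$ implies $\|\xi\|>\tau$ for small $\delta$, because $h_k$ is injective. The left side of \eqref{eq:sp2} is therefore at most
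\begin{align*}
o(1)\,\Pb(\|w\|>\tau')+\Delta/\tau^2=o(p)+O(\delta\ell^2\varepsilon),
\end{align*}
which is $o(p)$.
\end{proof}

\subsection{Ultimate Boundedness}
For a sequence $\mathbf u=(u_j)_{j\ge0}$ of input vectors with $\|u_j\|\le1$, define
\begin{align*}
\Psi(z)&=\sum_{0\le j<k}\|g_j^\top h_kz\|,\\
\Lambda_{\mathbf u}(z)&=\sum_{0\le k\le j}u_j^\top g_j^\top h_kz,
\end{align*}
and the seminorm $\Phi_{\mathbf u}=\Psi+|\Lambda_{\mathbf u}|$. Here $\Psi$ accounts for inputs chosen after a disturbance has been seen, and $\Lambda_{\mathbf u}$ for those chosen before. Let
\begin{align}
\gamma(\mathbf u)=\sup\Big(\sum_i\frac{\Phi_{\mathbf u}(z_i)^2}{\kappa(z_i)}\Big)^{1/2}, \label{eq:gam}
\end{align}
where the supremum is over finite families of nonzero vectors with $\sum_iz_iz_i^\top=\Sigma_w$. Put $\gamma_0=\gamma(0)$ and $\gamma_1=\sup_{\mathbf u}\gamma(\mathbf u)$. Both are finite, since $\Phi_{\mathbf u}(z)\le C\|z\|$ uniformly in $\mathbf u$. Neither depends on $d$ or $\varepsilon$.

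\begin{thm}[Sharp asymptotics]\label{thm:iid}
Let $A$ be Schur and nonsingular, and let $E$ have full column rank. Put
\begin{align*}
\Theta=d\,\sqrt{\frac{2\log(1/(1-\varepsilon))}{\varepsilon\,\Tr(P)\log(1/(d\sqrt\varepsilon))}}.
\end{align*}
\begin{enumerate}
\item As $d\sqrt\varepsilon\to0$ with $\varepsilon\le\bar\varepsilon<1$,
\begin{align*}
(\gamma_0-o(1))\Theta\le r_{\iid}-r_0\le(\gamma_1+o(1))\Theta.
\end{align*}
\item If $\varepsilon$ is fixed and $d\to0$, then $(r_{\iid}-r_0)/\Theta\to\gamma_0$.
\item If $d$ is fixed and $\varepsilon\to0$, then $(r_{\iid}-r_0)/\Theta\to\gamma_1$.
\end{enumerate}
If $(A,E)$ is reachable and $D\ne0$, then $\gamma_0>0$.
\end{thm}
\begin{proof}
We have $\Theta=d\sqrt p/(\varepsilon r_0)$ and $d\sqrt p\to0$. It therefore suffices to prove the three statements with $(r_{\iid}-r_0)/\Theta$ replaced by
\begin{align}
\frac{\varepsilon r_{\iid}^2-\Tr(P)}{2d\sqrt p}. \label{eq:ratio}
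\end{align}

\emph{Upper bounds.}
Fix $t\ge\ell^2$, an i.i.d.\ law and an admissible input. Let $q$ attain \eqref{eq:dual} for $\|x_t\|^2$, and put $\Delta=\Ex[(1-q)\|\xi\|^2]$. Then
\begin{align}
\varepsilon\,\CV[\|x_t\|^2]\le\Tr(P)-\Delta+2\Ex[q\,\xi^\top y]+\varepsilon R^2. \label{eq:exp}
\end{align}
We may assume that the left side exceeds $\Tr(P)$. Then $\Delta\le2R\sqrt{\varepsilon\Tr(P)}+\varepsilon R^2=O(\delta)$, so Lemma~\ref{lem:sparse} applies. Also $\varepsilon R^2=O(\delta^2)=o(d\sqrt p)$. It remains to bound $\Ex[q\,\xi^\top y]$.

Let $\hat w=w\mathbf 1_{\|w\|>\tau'}$. By \eqref{eq:sp1}, $\Pb(\hat w\ne0)=O(p)$, and hence $\Ex\|\hat w\|=O(\sqrt p)$. Replacing each $w_{(k)}$ in $\xi$ by $\hat w_{(k)}$ changes $\Ex[q\,\xi^\top y]$ by $O(d\varepsilon\tau')=o(d\sqrt p)$. Replacing $q$ by $1$ then changes it by at most
\begin{align*}
R\sum_{k<t}\|h_k\|\,\Ex[(1-q)\|\hat w_{(k)}\|].
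\end{align*}
Each expectation here is $O(\sqrt p)$ uniformly in $k$. For fixed $k$ it is $o(\sqrt p)$, by \eqref{eq:sp2} and the Cauchy--Schwarz inequality. Since $\sum_k\|h_k\|<\infty$, this change is also $o(d\sqrt p)$.

For $k\le j$, the input $v_{(j)}$ is independent of $\hat w_{(k)}$. Put $u_j=\Ex v_{(j)}/d$ for $j<t$, and $u_j=0$ otherwise. Splitting the double sum into $j<k$ and $k\le j$ gives
\begin{align}
\Ex[q\,\xi^\top y]\le d\,\Ex\Psi(\hat w)+d\,\Lambda_{\mathbf u}(\Ex\hat w)+o(d\sqrt p). \label{eq:cross}
\end{align}

We claim that, uniformly in $\mathbf u$,
\begin{align}
\Ex\Phi_{\mathbf u}(\hat w)\le(\gamma(\mathbf u)+o(1))\sqrt p. \label{eq:claim}
\end{align}
Let $z$ be the orthogonal projection of $w$ onto the smallest $V_i$ within distance $\tau'$ of $w$. Then $\kappa(z)=\kappa^{\tau'}(w)$ and $\|z-\hat w\|\le\tau'\mathbf 1_{\hat w\ne0}$. Since $\tau'^2p=o(1)$, we obtain
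\begin{align*}
\Ex\|z-\hat w\|=o(\sqrt p),\qquad\Ex[zz^\top]\preceq(1+o(1))\Sigma_w.
\end{align*}
The mean of an integrable finite-dimensional random vector is a finite convex combination of its values. Apply this to $(zz^\top,\Phi_{\mathbf u}(z)^2/\kappa(z))$, with $0/0=0$. Both entries are homogeneous of degree two, so the weights can be absorbed into the vectors. After rescaling by $1+o(1)$, the resulting family can be completed to one allowed in \eqref{eq:gam}. Thus
\begin{align*}
\Ex[\Phi_{\mathbf u}(z)^2/\kappa(z)]\le(1+o(1))\gamma(\mathbf u)^2.
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:sp1} now give \eqref{eq:claim}.

By \eqref{eq:exp}--\eqref{eq:claim}, the ratio \eqref{eq:ratio} is at most $\gamma_1+o(1)$. If $\varepsilon$ is fixed, then $\Ex w=0$ gives $\|\Ex\hat w\|\le\tau'=o(\sqrt p)$. The $\Lambda_{\mathbf u}$ term in \eqref{eq:cross} is then negligible, and \eqref{eq:claim} with $\mathbf u=0$ gives the bound $\gamma_0+o(1)$.

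\emph{Lower bounds.}
We treat two cases together. In case (a), $\mathbf u=0$ and $\delta\to0$. In case (b), $\mathbf u$ and $d$ are fixed and $\varepsilon\to0$. Constants may now depend on the choices fixed below.

Fix $\theta>1$ and a family $(z_i)$ as in \eqref{eq:gam}, with signs chosen so that $\Lambda_{\mathbf u}(z_i)\ge0$. Fix $\alpha_i>0$ with $\sum_i\alpha_i\kappa(z_i)=\theta^{-3}$. In case (a), replace each $(z_i,\alpha_i)$ by the two pairs $(\pm z_i/\sqrt2,\alpha_i/2)$. This preserves both constraints and the sum $\sum_i\sqrt{\alpha_i}\,\Phi_{\mathbf u}(z_i)$.

Let $\omega$ equal $z_i/\sqrt{p\alpha_i}$ with probability $p\alpha_i$, which we call a spike of type $i$, and let $\omega=0$ otherwise. Its mean $m$ is zero in case (a) and $O(\sqrt p)$ in case (b). In both cases,
\begin{align}
\|m\|^2+d\varepsilon\|m\|=o(d\sqrt p). \label{eq:mean}
\end{align}
Use i.i.d.\ copies of $w=\omega-m$. The covariance is $\Sigma_w-mm^\top$, which Lemma~\ref{lem:top} permits.

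Put $N_i=\lceil\theta^2\kappa(z_i)\ell/2\rceil$. Let $\mathcal S$ be the event that, for some $i$, a spike of type $i$ occurs at a lag less than $N_i$. Then
\begin{align*}
-\log\Pb(\mathcal S^c)=(1+O(p))\sum_ip\alpha_iN_i=(\theta^{-1}+o(1))\lambda,
\end{align*}
so $\Pb(\mathcal S)\le\varepsilon$ for small $\delta$. On $\mathcal S^c$, only spikes of type $i$ at lags $k\ge N_i$ are present. By Minkowski's inequality, their contribution to $\xi$ has $L^2$ norm at most
\begin{align*}
\sum_i\sum_{k\ge N_i}\|h_kz_i\|=O(\delta^{\theta/2}),
\end{align*}
where we used $\|h_kz_i\|\le Ce^{-k/(\theta\kappa(z_i))}$. Hence
$\Ex[\|\xi\|^2;\mathcal S]\ge\Tr(P_t)-O(\delta^\theta+\|m\|^2)$. By \eqref{eq:sand} and \eqref{eq:mean},
\begin{multline}
\varepsilon\,\CV[\|x_t\|^2]\\
\ge\Tr(P_t)+2\sum_{k<t}\Ex[y^\top h_k\omega_{(k)};\mathcal S]-o(d\sqrt p). \label{eq:low}
\end{multline}

Fix an integer $n_1$. If exactly one lag $k$ with $j<k<n_1$ carries a spike, set $v_{(j)}=d\,\sgn(g_j^\top h_k\omega_{(k)})$. Otherwise set $v_{(j)}=du_j$. This input is admissible.

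The terms with $k\ge n_1$ in \eqref{eq:low} total at most $Cd\sqrt p\sum_{k\ge n_1}\|h_k\|$ in absolute value, with $C$ independent of $n_1$. For small $\delta$, a spike at a lag $k<n_1$ implies $\mathcal S$. With conditional probability $1-O(p)$, it is the only spike at lags below $n_1$. Up to $O(dp^{3/2})$, the $k$th term therefore equals
\begin{align*}
d\sqrt p\sum_i\sqrt{\alpha_i}\Big(\sum_{j<k}\|g_j^\top h_kz_i\|+\sum_{k\le j<t}u_j^\top g_j^\top h_kz_i\Big).
\end{align*}
Let $t\to\infty$, then $\delta\to0$, and then $n_1\to\infty$. The lower limit of \eqref{eq:ratio} is at least $\sum_i\sqrt{\alpha_i}\,\Phi_{\mathbf u}(z_i)$. By the Cauchy--Schwarz inequality, the supremum of this sum over the weights and the family is $\theta^{-3/2}\gamma(\mathbf u)$. Letting $\theta\downarrow1$ gives $\gamma_0$ in case (a). Taking also the supremum over $\mathbf u$ gives $\gamma_1$ in case (b).

Finally, if $\gamma_0=0$, the seminorm $\Psi$ vanishes on a spanning family and hence everywhere. Then $D^\top A^kE=0$ for all $k\ge1$. Reachability gives $D^\top A=0$, so $D=0$.
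\end{proof}

For example, let $A=a\in(0,1)$ and $D=E=\Sigma_w=1$. Then
\begin{align*}
\gamma_0=\frac{a\sqrt{\log(1/a)}}{(1-a)(1-a^2)},\qquad\gamma_1=\frac{\sqrt{\log(1/a)}}{(1-a)^2}.
\end{align*}
Thus the two limits have different constants. For the same system, \eqref{eq:two} gives $r_*-r_0=d/(1-a)$ exactly.

\begin{rem}[Role of the assumptions]
Independence alone does not give the logarithmic gain. In the scalar example, take independent symmetric disturbances of variance one. Let $|w_{(1)}|=\sqrt{2/\varepsilon}$ with probability $\varepsilon/2$, and let the others be nonzero with total probability at most $\varepsilon/2$. Set $v_{(0)}=d\,\sgn(w_{(1)})$ and all other inputs to zero. Then $\Pb(x_t\ne0)\le\varepsilon$, so
\begin{align*}
\varepsilon\,\CV[\|x_t\|^2]=\Ex\|x_t\|^2\ge\Tr(P_t)+ad\sqrt{2\varepsilon}.
\end{align*}
The excess radius is therefore of order $d$.

Nonsingularity cannot simply be dropped either. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and take $A=ae_2e_1^\top$, $E=e_1$ and $D=e_2$. Then $x_t=(w_{(0)},\ aw_{(1)}+v_{(0)})$ for $t\ge2$. The same inequality holds with i.i.d.\ copies of the above $w_{(1)}$.
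\end{rem}

\section{Event-triggered Control}\label{sec:event}
\subsection{System Model}
Following \cite{Kis24}, consider
\begin{align*}
x_{t+1}=A_{\mathrm p}x_t+BK\hat x_t+Ew_t,
\end{align*}
where $A=A_{\mathrm p}+BK$ is Schur and $\hat x_t$ is the last transmitted state. The state is transmitted at $t=0$ and whenever $\|K(\hat x_{t-1}-x_t)\|>\sigma$. This is \eqref{eq:sys} with $D=B$, $d=\sigma$ and the admissible input $v_t=K(\hat x_t-x_t)$. A trigger on the state error is treated in the same way with $D=BK$.

\subsection{Ultimate Boundedness and Positive Invariance}
\begin{cor}[Uncorrelated disturbances]\label{cor:et}
The closed loop has the worst-case CVaR ultimate bound $\mathcal D_r$ if $r>r_*(\sigma)$. The ball $\mathcal D_r$ is positively invariant if the condition of Theorem~\ref{thm:inv} holds with $d=\sigma$.
\end{cor}
\begin{proof}
Apply Theorems~\ref{thm:uub} and \ref{thm:inv} to the input above.
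\end{proof}

\begin{cor}[i.i.d.\ disturbances]
Assume also that $A$ is nonsingular, $E$ has full column rank, $(A,E)$ is reachable and $B\ne0$. Under i.i.d.\ disturbances, $\mathcal D_{r_0+\eta}$ is an ultimate bound of the closed loop in each of the following cases:
\begin{enumerate}
\item $\sigma,\eta>0$ are arbitrary and $\varepsilon$ is sufficiently small;
\item $\varepsilon$ and $\theta\in(0,1)$ are fixed, $\eta>0$ is sufficiently small, and
\begin{align*}
\sigma=\frac{\theta\eta}{\gamma_0}\sqrt{\frac{\varepsilon\,\Tr(P)\log(1/\eta)}{2\lambda}}.
\end{align*}
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:iid}, $r_{\iid}-r_0\to0$ in the first case, and $(r_{\iid}-r_0)/\eta\to\theta$ in the second.
\end{proof}

The thresholds in \cite{Kis24} are linear in the margin $\eta$, so the improvement factor is unbounded in both cases. Our necessity statements concern \eqref{eq:sys} with all admissible inputs. A particular trigger generates only some of them and may tolerate a larger threshold.

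\subsection{Numerical Example}
The example in \cite{Kis24} has $\varepsilon=0.3$, $r=6$,
\begin{align*}
A=\begin{bmatrix}0.5&0.1\\-0.35&0.4\end{bmatrix},\qquad B=\begin{bmatrix}1\\0.5\end{bmatrix},
\end{align*}
and $E\Sigma_wE^\top=\mathrm{diag}(1.5,0.1875)$. The threshold obtained there is $\sigma=0.99$. For these data,
\begin{align*}
P\approx\begin{bmatrix}1.958&-0.380\\-0.380&0.635\end{bmatrix},\qquad r_0<2.95.
\end{align*}
The longest signed sum of $g_0,\dots,g_5$ is $\bar y=\sum_{j\le5}g_j\approx(1.953,-0.265)$, whose norm is less than $1.972$. Moreover,
\begin{align*}
\sum_{j\ge6}\|g_j\|\le\|g_6\|+\frac{\|g_7\|}{1-\|A\|}<0.052.
\end{align*}
Thus $R<2.03\sigma$, and \eqref{eq:two} with Corollary~\ref{cor:et} certifies $\sigma=1.5$. Taking $y=\sigma\bar y$ in \eqref{eq:two} gives $r_*^2\ge8.64+10.26\sigma+3.88\sigma^2$. Hence $r_*>6$ for $\sigma\ge1.65$, and the certified threshold is within $10\%$ of the limit for the model of Section~\ref{sec:unc}.

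\section{Conclusion}\label{sec:conc}
For Schur stable systems with causal bounded inputs and uncorrelated disturbances, this paper determined the infimal worst-case CVaR ultimate bound and characterized the invariant balls. For i.i.d.\ disturbances, with $A$ nonsingular and $E$ of full column rank, it showed that the cost of the input is asymptotically reduced by the square root of a logarithm, and it found the sharp constants for small inputs and for small risk levels. An exact expression for $r_{\iid}$ at fixed $d$ and $\varepsilon$ is not obtained here.

\end{document}
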